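# Unique computable numberings and nonlearnability

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computably enumerable sets, Computable numberings, Inductive inference

**Abstract.** Ambos-Spies, Badaev and Goncharov constructed a family of computably enumerable (c.e.) sets which has exactly one computable numbering up to equivalence and is not TxtEx-learnable. They asked whether such a family can also fail to be TxtBC-learnable. We show that it can contain a copy of the family of all c.e. sets, namely all sets $W\oplus C$ with $W$ c.e., for a fixed c.e. set $C$. Hence no learner, computable or not, learns it from text, even behaviorally correctly and with finitely many errors. Nor does any computable learner learn it behaviorally correctly from informant with a bounded number of errors. We also construct a family which is not TxtBC-learnable and whose unique numbering is positive, and we observe that a family whose unique numbering is decidable is TxtEx-learnable. In each of these three cases, this determines which explanatory and behaviorally correct criteria follow from uniqueness of the numbering.

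## 1. Introduction

Inductive inference and the theory of numberings both study how hard it is to find a program for a given set. A learner has to find one from data about the set. A reduction between two numberings has to find one from a program in another programming system. It is therefore natural to compare the learnability of a family with the equivalence of its computable numberings.

We say that a computable family has a *unique numbering* if all its computable numberings are equivalent, that is, if its Rogers semilattice has one element. For families of total computable functions, Kummer [9] characterized this property in terms of learning. Families of c.e. sets are less well understood. In particular, Goncharov and Badaev [7] constructed a nontrivial family which has a unique numbering and a least member under inclusion.

Stephan conjectured that a computable family of c.e. sets is TxtEx-learnable exactly when its computable numberings are pairwise $\mathbf 0'$-equivalent. Ambos-Spies, Badaev and Goncharov [1] refuted this with a family which has a unique numbering and is not TxtEx-learnable [1, Theorem 4.1]. They also constructed a family which is not TxtBC-learnable, but obtained only $\mathbf 0'$-equivalence of its numberings [1, Theorem 6.1]. They asked whether some learning scenario characterizes the families with a unique numbering, and whether a family with a unique numbering can fail to be TxtBC-learnable [1, Open Problems 1 and 2].

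Our main result, Theorem 4.1, shows that uniqueness of the numbering gives no help at all in learning from text:

> There are a family $\mathcal A$ with a unique numbering and a c.e. set $C$ such that $W\oplus C\in\mathcal A$ for every c.e. set $W$.

So every family of c.e. sets has a copy inside $\mathcal A$, and $\mathcal A$ is not TxtBC$^*$-learnable relative to any oracle. We also make $\mathcal A$ not InfBC$^m$-learnable for any $m\in\mathbb N$. This strengthens both theorems of [1] quoted above and answers the second question. It also answers the first negatively for all scenarios with a mild closure property (Corollary 4.2).

The two examples in [1] have positive numberings, whereas our family $\mathcal A$ has none. In Theorem 5.1 we show that the answer to the second question remains yes if the unique numbering is required to be positive. Theorem 3.1 gives matching upper bounds for both constructions.

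Several ingredients come from earlier work. Keeping track of a set by a distinguishing element, which is given to other sets only after a replacement has appeared, is a classical device (see [11, 7] and [1, Section 4]). A related method in computable structure theory is known as pushing on isomorphisms [5]. Our diagonalizations against learners adapt the one in [1, Section 6], and we use a tree of strategies as in [12]. The main additional step is a rule for merging the sets built by different strategies. It allows us to reduce any computable numbering of $\mathcal A$ directly to any other.

Section 2 fixes notation and describes the tree used in both constructions. Section 3 contains the upper bounds. Theorems 4.1 and 5.1 are proved in Sections 4 and 5, and Section 6 combines the results.

## 2. Preliminaries

For background see [2] on numberings and [8] on learning. We write $\varphi_i$ for the $i$th partial computable function, $W_i$ for its domain, and $K$ for the halting problem. We put $X\oplus Y=\{2x:x\in X\}\cup\{2y+1:y\in Y\}$.

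A *computable numbering* of a family $\mathcal A$ is a surjection $\alpha:\mathbb N\to\mathcal A$ such that the sets $\alpha(n)$ are uniformly c.e. A family with such a numbering is *computable*. We write $\alpha\le\beta$ if $\alpha=\beta\circ g$ for a computable function $g$, and call $\alpha,\beta$ *equivalent* if $\alpha\le\beta\le\alpha$. A numbering $\alpha$ is *positive* if the relation $\alpha(x)=\alpha(y)$ is c.e., and *decidable* if this relation is computable. Both properties are preserved under equivalence.

Fix a uniformly computable list $\gamma_0,\gamma_1,\dots$ of all computable numberings. A superscript $s$ on a c.e. set denotes the finite part enumerated by the end of stage $s$.

**Learning.** Write $X=^mY$ if the symmetric difference of $X$ and $Y$ has at most $m$ elements, and $X=^*Y$ if it is finite. A *text* for $X$ is an infinite sequence with range $X$. The range of a finite sequence $\nu$ is $\operatorname{content}(\nu)$, and $\nu$ is *over* $X$ if $\operatorname{content}(\nu)\subseteq X$. The initial segment relation is $\sqsubseteq$.

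A *learner* is a partial function $M$ from finite sequences to $\mathbb N$. Let $m\in\mathbb N\cup\{*\}$. Following [6, 4], $M$ *TxtBC$^m$-learns* $X$ if, for every text $T$ for $X$ and almost all $n$, the value $M(T{\restriction}n)$ is defined and $W_{M(T\restriction n)}=^mX$. It *TxtEx$^m$-learns* $X$ if, in addition, these values converge on every such text. The *informant* criteria InfBC$^m$ and InfEx$^m$ are obtained by using the characteristic sequence $\chi_X$ in place of texts. The superscript $0$ is omitted.

A learner learns a family if it learns each member. Unless an oracle is mentioned, a family is called *learnable* if a partial computable learner learns it. Identifying sequences with their codes, let $H_i(\nu)=W_{\varphi_i(\nu)}$ if $\varphi_i(\nu)$ is defined, and $H_i(\nu)=\emptyset$ otherwise. These sets are uniformly c.e.

We need the following standard form of the locking sequence lemma of Blum and Blum [3].

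**Proposition 2.1.** *Let $m\in\mathbb N\cup\{*\}$ and let $M$ be any learner which TxtBC$^m$-learns a nonempty set $X$. There is a sequence $\nu$ over $X$ such that $M(\mu)$ is defined and $W_{M(\mu)}=^mX$ for all $\mu\sqsupseteq\nu$ over $X$. If $M$ TxtEx$^m$-learns $X$, we can also arrange that $M(\mu)=M(\nu)$ for all these $\mu$.*

**Proof.** If the first assertion fails, every sequence over $X$ has an extension over $X$ on which $M$ is undefined or wrong. Alternating such extensions with the elements of $X$ gives a text on which $M$ fails. For the second assertion, start from a sequence given by the first. If none of its extensions over $X$ has the additional property, the same procedure gives a text on which $M$ does not converge. □

**The tree.** A *node* is a finite string over $\mathbb N\cup\{\infty\}$. Each construction will specify when a node is *ready* at stage $s$. This will be decidable from $s$ and the state of the construction at the end of stage $s-1$.

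Nothing happens at stage $0$. At stage $s\ge1$ we first *visit* the empty node. Having visited a node $\sigma$, we proceed as follows.

- If this is the first visit to $\sigma$, then $\sigma$ is *born* at stage $s$. We put $b(\sigma)=s$ and visit no further node.
- If $\sigma$ was born earlier and is ready, then $\sigma$ *acts* at stage $s$ and has *outcome* $\infty$. We visit $\sigma^\frown\infty$.
- Otherwise $\sigma$ has outcome $n$, where $n$ is the number of earlier stages at which it acted. We visit $\sigma^\frown n$.

Thus each stage visits finitely many nodes, and exactly one node is born. Actions are carried out only after all the visited nodes have been determined.

A node is *true* if it is visited infinitely often. A node $\sigma$ is *dead* at stage $s$ if there is $\tau^\frown n\sqsubseteq\sigma$, with $n\in\mathbb N$, such that $\tau$ acts at more than $n$ stages $\le s$. Such a node is not visited at any stage $\ge s$. A node *survives* if it is never dead. If $\sigma$ is true, then both $\sigma$ and $\sigma^\frown\infty$ survive.

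**Lemma 2.2.**

(a) *There is a true node of every length.*

(b) *Let $\eta$ be a surviving node visited at stage $t$. Every node which is visited both at a stage $\le t$ and at a stage $\ge t$ is comparable with $\eta$.*

(c) *Let $\eta$ and $t$ be as in (b). If $b(\rho)\le t$ and $\rho$ acts for the first time after stage $t$, then $\eta\sqsubseteq\rho$.*

(d) *If $t'<t$ are consecutive stages at which $\sigma$ acts, then every node born strictly between $t'$ and $t$ is dead at stage $t$.*

**Proof.** The empty node is true. If a true node $\sigma$ acts infinitely often, then $\sigma^\frown\infty$ is true. If it acts exactly $n$ times, then $\sigma^\frown n$ is true. This proves (a).

A node never returns to a finite outcome after leaving it. So suppose that $\tau$ has outcomes $o,o',o$ at three increasing stages, where $o\ne o'$. Then $o=\infty$ and $o'\in\mathbb N$, and every extension of $\tau^\frown o'$ is dead at the third stage.

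If a node as in (b) were incomparable with $\eta$, it would be visited both before and after $t$. The observation, applied to its longest common initial segment with $\eta$, would show that $\eta$ dies.

In (c), $\rho$ is comparable with $\eta$ by (b). If $\rho$ were a proper initial segment of $\eta$, it would have outcome $0$ at stage $t$. Then $\rho^\frown0\sqsubseteq\eta$, and $\eta$ would die when $\rho$ acts.

For (d), let $t'<b(\rho)<t$. All initial segments of $\sigma^\frown\infty$ are born by stage $t'$, and no extension of it is visited at stage $b(\rho)$. So $\rho$ is incomparable with $\sigma^\frown\infty$. Apply the observation to their longest common initial segment and the stages $t',b(\rho),t$. □

## 3. Learnability of families with only positive or only decidable numberings

This section gives the limits on what a counterexample can achieve. The arguments are standard, and part (a) is well known.

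**Theorem 3.1.** *Let $\mathcal A$ be a computable family.*

(a) *$\mathcal A$ is InfEx-learnable with oracle $K$, and InfBC$^*$-learnable.*

(b) *If all computable numberings of $\mathcal A$ are positive, then $\mathcal A$ is InfEx-learnable, TxtEx-learnable with oracle $K$, and TxtBC$^*$-learnable.*

(c) *If all computable numberings of $\mathcal A$ are decidable, then $\mathcal A$ is TxtEx-learnable.*

**Proof.** Fix a computable numbering $\alpha$ of $\mathcal A$. On an input of length $n$, each learner below takes the least $j\le n$ passing a certain test, or $j=0$ if there is none. It outputs a $W$-index of $\alpha(j)$ computed from $j$.

(a) On input $\chi_X{\restriction}n$, use $K$ to test whether $\alpha(j)$ and $X$ agree below $n$. This gives a total $K$-computable InfEx-learner $M$. Let $M_s$ be a computable approximation to $M$, and let $M'(\nu)$ be an index, computed from $\nu$, of $\bigcup_sW^s_{M_s(\nu)}$. Then $W_{M'(\nu)}=^*W_{M(\nu)}$ for all $\nu$, so $M'$ is an InfBC$^*$-learner.

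(b) Suppose that $\alpha(j)\subsetneq\alpha(j')$. Put $\beta(2x)=\alpha(x)$, and let $\beta(2x+1)$ be $\alpha(j')$ if $x\in K$ and $\alpha(j)$ otherwise. Then $\beta$ is a computable numbering of $\mathcal A$, and $x\notin K$ if and only if $\beta(2x+1)=\beta(2j)$. This contradicts positivity. Hence distinct members of $\mathcal A$ are incomparable under inclusion.

It follows that the test $\alpha^n(j)\cap[0,n)\subseteq X$, on input $\chi_X{\restriction}n$, gives a computable InfEx-learner. Likewise the test $\operatorname{content}(\nu)\subseteq\alpha(j)$, on input $\nu$, gives a total $K$-computable TxtEx-learner. The latter yields a computable TxtBC$^*$-learner as in (a).

(c) We claim that for each $j$ there is an $s$ such that $\alpha(j)$ is the only member of $\mathcal A$ containing $\alpha^s(j)$. Suppose this fails for $j$. Put $\beta(2x)=\alpha(x)$, and let $\beta(2x+1)$ copy $\alpha(j)$ until $x$ enters $K$. If this happens at stage $s$, search for $j'$ with $\alpha^s(j)\subseteq\alpha(j')\ne\alpha(j)$, and copy $\alpha(j')$ from then on. The search is effective because $\alpha$ is decidable. So $\beta$ is a computable numbering of $\mathcal A$ whose equality relation computes $K$, a contradiction.

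The least such $s$, say $f(j)$, is computable from $K$. Let $f_n$ be a computable approximation to $f$. On an input $\nu$ of length $n$, test whether $\alpha^{f_n(j)}(j)\subseteq\operatorname{content}(\nu)$. On a text for $X\in\mathcal A$, the least $\alpha$-index of $X$ eventually always passes, and each smaller index eventually always fails. □

## 4. A nonlearnable family with a unique numbering

We now prove the main result.

**Theorem 4.1.** *There are a computable family $\mathcal A$ of c.e. sets and a c.e. set $C$ such that the following hold.*

(a) *All computable numberings of $\mathcal A$ are equivalent.*

(b) *$W\oplus C\in\mathcal A$ for every c.e. set $W$.*

(c) *No learner, computable or not, TxtBC$^*$-learns $\mathcal A$.*

(d) *$\mathcal A$ is not InfBC$^m$-learnable for any $m\in\mathbb N$.*

**Proof.** Part (c) follows from (b) by the argument of Gold [6]. Suppose that $M$ TxtBC$^*$-learns $\mathbb N\oplus C$, and take $\nu$ as in Proposition 2.1. Let $U_n=\{\langle j,y\rangle:j\le n,\ y\in\mathbb N\}$, and choose $n$ such that $\nu$ is over $U_n\oplus C$. On a text for $U_n\oplus C$ beginning with $\nu$, almost all conjectures of $M$ are finite variants of $\mathbb N\oplus C$. Since $U_n$ is coinfinite, $M$ fails on this text.

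It remains to ensure (a), (b) and (d). We enumerate a set $L$ of odd numbers and put $C=\{x:2x+1\in L\}$. For (d) we also enumerate a set $Z$ of even numbers. Write $\operatorname{ev}(Y)$ for the set of even elements of $Y$.

**The family.** Nodes will create *labels*. A label created at stage $s$ is an odd number greater than $s$ which has not been used as a label before. Its *owner* is the node which creates it. Each label $a$ receives a fixed finite set $D_a$ of even numbers when it is created.

At a later stage the owner may *link* $a$ to another label $a'$ with $D_a\subseteq D_{a'}$. Each label is linked in this way at most once, although it may be the target of many links. A label which exists and has not been linked by the end of stage $s$ is a *head* at stage $s$. The target of a link made at stage $s$ will always be a head at stage $s$.

So there are no cycles, and following the links present at the end of stage $s$ leads from any existing label $a$ to a unique head $h_s(a)$. Two labels with the same head at one stage have the same head at all later stages. For stages $s$ at which $a$ exists, put

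$$A^s(a)=L^s\cup\{c:h_s(c)=h_s(a)\}\cup D_{h_s(a)}.$$

These finite sets increase with $s$. Let $A(a)$ be their union, and define

$$\mathcal A=\{X\cup L: X\text{ is a c.e. set of even numbers}\}\ \cup\ \{A(a):a\text{ is a label}\}.$$

The construction is effective, so $\mathcal A$ is computable. It satisfies (b), and all its members contain $L$.

**Requirements.** We meet the following requirements for all $i,k,m\in\mathbb N$.

$\mathcal R_{\langle i,k\rangle}$: If $\gamma_i$ and $\gamma_k$ are numberings of $\mathcal A$, then $\gamma_i\le\gamma_k$.

$\mathcal N_{\langle i,m\rangle}$: If $\varphi_i$ InfBC$^*$-learns $\mathcal A$, then for some $u\ge m$ the set $H_i(\chi_{Z\cup L}{\restriction}u)$ has more than $m$ elements outside $Z\cup L$.

The $\mathcal R$-requirements give (a). The $\mathcal N$-requirements give (d), since they force every computable InfBC$^*$-learner for $\mathcal A$ to make arbitrarily many errors, arbitrarily late, on $Z\cup L\in\mathcal A$. Nodes of length $2e$ work for $\mathcal R_e$ and are called $\mathcal R$-nodes. Nodes of length $2e+1$ work for $\mathcal N_e$ and are called $\mathcal N$-nodes.

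**Strategy for $\mathcal R_{\langle i,k\rangle}$.** Let $\sigma$ work for this requirement, and write $\beta=\gamma_i$ and $\gamma=\gamma_k$. To find a $\gamma$-index of $\beta(z)$, the node creates a label $a_z$ and waits for it to appear in some $\gamma(x)$. It then moves $A(a_z)$ towards $\beta(z)$. It adds a new label at each step, and puts old labels into $L$ only after $\gamma(x)$ has shown the new one. This forces $\gamma(x)$ to follow. If $\beta(z)$ shows a suitable head $r$ which is not currently being replaced, then $A(a_z)$ is merged with $A(r)$.

Formally, the actions of $\sigma$ are numbered $0,1,2,\dots$. The node has its own labels $a_0,a_1,\dots$ and its own partial function $g$. It also keeps a finite *list* of pairs $(a,V)$, initially empty. In such a pair, $a$ is one of the labels $a_z$, and $V$ is a set $\beta(z)$ or $\gamma(x)$ with its given enumeration. Pairs are never removed from the list.

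If $\sigma$ has never acted, it is ready. In action $0$ it creates $a_0$ with $D_{a_0}=\emptyset$ and declares $0$ *free*.

Suppose that its latest action was action $n$, at stage $t$. Then $\sigma$ is ready at stage $s>t$ if both of the following hold.

(R1) $a_n\in\gamma^s(x)$ for some $x\le s$.

(R2) $A^t(a)\subseteq V^s$ and $V^t\subseteq A^{s-1}(a)$ for every pair $(a,V)$ on the list.

Action $n+1$, at stage $s$, has four steps.

1. Let $g(n)$ be the least $x$ as in (R1). Add $(a_n,\gamma(g(n)))$ to the list.
2. *Release* every label $c$ such that $h_{s-1}(c)\ne c$ and $\sigma$ owns $h_{s-1}(c)$. That is, enumerate these labels into $L$.
3. For each free $z\le n$, let $c=h_{s-1}(a_z)$ and do the following.
   - (a) Suppose there is a head $r$ at stage $s-1$ such that the owner of $r$ does not act at stage $s$, $r\in\beta^s(z)$, and $D_c\subseteq D_r$. Link $c$ to the least such $r$, declare $z$ no longer free, and add $(a_z,\beta(z))$ to the list.
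   - (b) Otherwise create a label $c'$ with $D_{c'}=\operatorname{ev}(\beta^s(z))$, and link $c$ to $c'$.
4. Create $a_{n+1}$ with $D_{a_{n+1}}=\emptyset$, and declare $n+1$ free.

**Strategy for $\mathcal N_{\langle i,m\rangle}$.** Let $\sigma$ work for this requirement, and put

$$X_\sigma=Z^{b(\sigma)}\cup\{2y:y>b(\sigma)\}.$$

The node is ready at stage $s$ if it has never acted and there is $u$ with $m\le u\le s$ such that both of the following hold.

(N1) If $c<u$ is a label outside $L^{s-1}$ and $\rho$ owns $h_{s-1}(c)$, then $\rho^\frown\infty\not\sqsubseteq\sigma$.

(N2) $H^s_i(\chi_{X_\sigma\cup L^{s-1}}{\restriction}u)$ contains more than $m$ even numbers from $[u,s]\setminus Z^{s-1}$.

When $\sigma$ acts, it takes the least such $u$ and enumerates into $Z$ all even numbers $d$ with $2b(\sigma)<d<u$.

This completes the construction.

**Verification.** By induction on $s$, the heads at stage $s$ owned by an $\mathcal R$-node $\sigma$ are exactly the labels $h_s(a_z)$ with $z$ free. These are distinct for distinct free $z$, and they satisfy $D_{h_s(a_z)}\subseteq\beta^s(z)$. In particular, an acting node links all its previous heads and no other labels. The target in step 3(a) therefore remains a head, and all links obey the conventions above. Nodes acting at the same stage do not interfere with each other.

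For every label $c$ existing at the end of stage $s-1$, we thus have

$$h_s(c)\ne h_{s-1}(c)\iff\text{the owner of }h_{s-1}(c)\text{ acts at stage }s,\tag{1}$$

$$c\text{ is released at stage }s\iff h_{s-1}(c)\neq c\ \text{ and }\ h_s(c)\ne h_{s-1}(c).\tag{2}$$

In particular, a head at stage $s-1$ does not belong to $L^s$.

**Claim 1.** *If $c$ is a label outside $L$, then $h_s(c)$ has a final value $r$, and the owner of $r$ acts only finitely often. Moreover, $r\in A(c)$, $\operatorname{ev}(A(c))=D_r$, and $A(c)$ is the only member of $\mathcal A$ containing $c$.*

**Proof.** By (2), a second change of $h_s(c)$ would release $c$. So the final value $r$ exists, and (1) shows that its owner eventually stops acting. The next two assertions follow from the definition of $A(c)$. Finally, a member of $\mathcal A$ containing $c$ must be a set $A(a)$ with $h_s(a)=h_s(c)$ for some $s$. Then $A(a)=A(c)$. □

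**Claim 2.** *Let $\sigma$ be a true $\mathcal R$-node and let $a$ be one of its labels $a_z$. Then $h_s(a)$ changes only at stages at which $\sigma$ acts.*

**Proof.** We use induction on $s$, and prove at the same time that

$$\text{the owner }\rho\text{ of }h_s(a)\text{ satisfies }\rho^\frown\infty\not\sqsubseteq\sigma.\tag{3}$$

When $a$ is created, the owner is $\sigma$, so (3) holds. Suppose that $h_s(a)\ne h_{s-1}(a)$, and let $\rho$ own $h_{s-1}(a)$. By (1), $\rho$ acts at stage $s$.

Let $t$ be the last stage before $s$ at which $\sigma$ acted. By induction $h_{s-1}(a)=h_t(a)$, so $\rho$ created this label in an action at a stage $\le t$. By Lemma 2.2(b), $\rho^\frown\infty$ is comparable with $\sigma^\frown\infty$. By (3) for $s-1$, it follows that $\sigma^\frown\infty\sqsubseteq\rho^\frown\infty$. Hence $\sigma$ acts at stage $s$.

The new head is owned either by $\rho$ or by a node which does not act at stage $s$. Every $\tau$ with $\tau^\frown\infty\sqsubseteq\sigma$ does act at stage $s$. So (3) is preserved. □

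**Claim 3.** *Let $\sigma$ be a true $\mathcal R$-node whose numberings $\beta$ and $\gamma$ are numberings of $\mathcal A$. Then $\sigma$ acts infinitely often.*

**Proof.** The node acts at its second visit. Suppose that its last action is action $n$, at stage $t$. Since $a_n\in A(a_n)\in\mathcal A$, condition (R1) holds for all large $s$. We show that $V=A(a)$ for every pair $(a,V)$ on the final list. Then (R2) also holds for all large $s$, so $\sigma$ acts again, a contradiction.

Fix such a pair. Then $n\ge1$, and $a$ exists at the end of the stage $t'$ of action $n-1$. We first find a label $c$ such that

$$c\in V,\qquad c\text{ is a head at stage }t-1,\qquad h_t(c)=h_t(a).\tag{4}$$

If the pair was added in step 3(a) at stage $t$, the label $r$ chosen there satisfies (4).

Otherwise let $c=h_{t'}(a)$. By Claim 2, $c=h_{t-1}(a)$, which gives the last two parts of (4). If the pair was on the list before stage $t$, then $c\in A^{t'}(a)\subseteq V$ by (R2) at stage $t$. If it was added in step 1 at stage $t$, then $a=a_{n-1}$ was created at stage $t'$. In that case $c=a$, and $c\in V$ by (R1).

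By (4), $c\notin L^t$. By Claim 2, the common head of $c$ and $a$ never changes after stage $t$. So $c\notin L$ by (2). Since $V\in\mathcal A$, Claim 1 gives $V=A(c)=A(a)$. □

**Claim 4.** *Every $\mathcal R$-requirement is met.*

**Proof.** Let $\sigma$ be a true node for the requirement, and assume that $\beta$ and $\gamma$ are numberings of $\mathcal A$. By Claim 3, the function $g$ of $\sigma$ is total and computable. Since (R2) holds at every action after the first, $V=A(a)$ for every pair ever put on the list. In particular, $\gamma(g(z))=A(a_z)$ for all $z$.

It remains to show that $A(a_z)=\beta(z)$. If $z$ ceases to be free, this holds because $(a_z,\beta(z))$ is put on the list. Suppose that $z$ remains free. Then step 3(b) is applied to $z$ at every action after action $z$. So $\operatorname{ev}(A(a_z))=\operatorname{ev}(\beta(z))$, and $h_s(a_z)$ changes infinitely often. By (2), every label in $A(a_z)$ belongs to $L$. Hence

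$$A(a_z)=\operatorname{ev}(\beta(z))\cup L\subseteq\beta(z).$$

If this inclusion is proper, then $\beta(z)$ contains an odd number outside $L$. This number is a label, because $\beta(z)\in\mathcal A$. By Claim 1, $\beta(z)$ then contains a permanent head $r$ whose owner acts only finitely often and which satisfies $D_r=\operatorname{ev}(\beta(z))$. At every sufficiently late action of $\sigma$, this $r$ meets the conditions of step 3(a) for $z$. So $z$ ceases to be free, a contradiction. □

**Claim 5.** *If a surviving node is born at stage $t$, then no number $\le2t$ enters $Z$ after stage $t$. Infinitely many even numbers lie outside $Z$.*

**Proof.** Let $\eta$ be the surviving node. An $\mathcal N$-node $\rho$ which enumerates a number $\le 2t$ has $b(\rho)<t$, so it does not extend $\eta$. Since $\rho$ acts only once, Lemma 2.2(c) shows that it does not act after stage $t$.

All elements of $Z^t$ are less than $t$. Hence $2t\notin Z$. The second assertion follows because there are infinitely many true nodes, born at distinct stages. □

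**Claim 6.** *Every $\mathcal N$-requirement is met.*

**Proof.** Let $\sigma$ be a true node for $\mathcal N_{\langle i,m\rangle}$, and assume that $\varphi_i$ InfBC$^*$-learns $\mathcal A$.

We first show that $\sigma$ acts. Since $X_\sigma\cup L\in\mathcal A$, there is $u\ge m$ with

$$H_i(\chi_{X_\sigma\cup L}{\restriction}u)=^*X_\sigma\cup L.$$

This set contains almost all even numbers. By Claim 5, (N2) holds for this $u$ and all large $s$. By Claim 1, each label $c<u$ outside $L$ has a final head whose owner acts only finitely often. On the other hand, every $\rho$ with $\rho^\frown\infty\sqsubseteq\sigma$ acts infinitely often. So (N1) also holds for all large $s$, and $\sigma$ acts.

Now let $s$ be the stage at which $\sigma$ acts, and let $u$ be the number it chooses. The surviving node $\sigma^\frown\infty$ is born at stage $s$.

We check that $L$ and $L^{s-1}$ agree below $u$. Labels created at stages $\ge s$ exceed $u$. Let $c<u$ be a label outside $L^{s-1}$, and let $\rho$ own $h_{s-1}(c)$. Then $\rho$ acted before stage $s$. If $\rho$ acted at a stage $\ge s$, Lemma 2.2(b) would make $\rho^\frown\infty$ comparable with $\sigma^\frown\infty$. Since $\rho^\frown\infty$ was born earlier, we would have $\rho^\frown\infty\sqsubseteq\sigma$, contrary to (N1). So $\rho$ never acts again, and $c\notin L$ by (1) and (2).

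By Claim 5 applied to $\sigma$, together with the action of $\sigma$, the sets $Z$ and $X_\sigma$ agree below $u$. Therefore

$$\chi_{Z\cup L}{\restriction}u=\chi_{X_\sigma\cup L^{s-1}}{\restriction}u.$$

Finally, consider the even numbers given by (N2). They lie in $[u,s]$ and are not in $Z^{s-1}$. Only one node is born at stage $s$, so no $\mathcal N$-node other than $\sigma$ acts then, and these numbers are not in $Z^s$. By Claim 5 applied to $\sigma^\frown\infty$, they never enter $Z$. Thus $H_i(\chi_{Z\cup L}{\restriction}u)$ has more than $m$ elements outside $Z\cup L$. □

Claims 4 and 6 give (a) and (d), and Theorem 4.1 follows. □

To apply this to Open Problem 1 of [1], identify a learning scenario with the class $\mathcal S$ of families learnable in it. Call $\mathcal S$ *closed under decoding* if, for every c.e. set $C$ and all families $\mathcal B,\mathcal B'$ of c.e. sets,

$$\mathcal B'\in\mathcal S\ \text{ and }\ \{W\oplus C:W\in\mathcal B\}\subseteq\mathcal B'\quad\Longrightarrow\quad\mathcal B\in\mathcal S.$$

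The criteria TxtEx$^m$ and TxtBC$^m$ have this property relative to any oracle. Indeed, a text for $W$ can be effectively converted into one for $W\oplus C$, and conjectures can be effectively projected back.

**Corollary 4.2.** *If $\mathcal S$ is closed under decoding and contains all families with a unique numbering, then it contains every family of c.e. sets. In particular, no scenario closed under decoding characterizes the computable families with a unique numbering.*

**Proof.** For the first assertion, let $\mathcal B'$ be the family of Theorem 4.1. For the second, note that $\{\emptyset,\mathbb N\}$ has a decidable computable numbering and, by the proof of Theorem 3.1(b), a computable numbering which is not positive. □

## 5. A non-TxtBC-learnable family with a unique positive numbering

By Theorem 3.1(b), a family with a unique positive numbering is TxtBC$^*$-learnable. We show that it need not satisfy any of the other text criteria.

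**Theorem 5.1.** *There is a computable family $\mathcal A$ of c.e. sets whose computable numberings are all positive and pairwise equivalent, and which is neither TxtEx$^*$-learnable nor TxtBC$^m$-learnable for any $m\in\mathbb N$.*

**Proof.** We use the tree of Section 2 with new strategies. Nodes of even length are again called $\mathcal R$-nodes, and nodes of odd length $\mathcal N$-nodes.

**The family.** We enumerate a set $P$, starting with $P^0=\emptyset$. A *fresh* number is one larger than all fresh numbers chosen before. At stage $s\ge1$, after the acting nodes have carried out their actions, we do the following.

1. Each $\mathcal N$-node which is visited at stage $s$ and was born earlier chooses a fresh number, called a *private number* of that node.
2. All private numbers of nodes which are dead at stage $s$ are enumerated into $P$.
3. A fresh number $p_s$ is enumerated into $P$.

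Let $Q_\rho$ be the set of private numbers of $\rho$. The *names* are a symbol $\star$ and the $\mathcal N$-nodes $\rho$ with $Q_\rho\ne\emptyset$. The name $\star$ is *present* at every stage, and $\rho$ is present at stage $s$ if $Q^s_\rho\neq\emptyset$. For a name $j$ present at stage $s$, put

$$\alpha^s(j)=\begin{cases}P^s&\text{if }j=\star\text{ or }j\text{ is dead at stage }s,\\ P^{b(j)-1}\cup Q_j^s&\text{otherwise.}\end{cases}$$

By step 2 these sets increase with $s$. Let $\alpha(j)$ be their union. The names form an infinite c.e. set, so after listing them without repetition we may regard $\alpha$ as a computable numbering. Its range $\mathcal A$ consists of $P$ and the sets

$$\alpha(\rho)=P^{b(\rho)-1}\cup Q_\rho\qquad(\rho\text{ a surviving node with }Q_\rho\ne\emptyset).\tag{5}$$

**Requirements.** Besides making $\alpha$ positive, we meet the following requirements for all $k,i,m\in\mathbb N$ and all finite sequences $\nu$.

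$\mathcal R_k$: If $\gamma_k$ is a numbering of $\mathcal A$, then $\gamma_k\le\alpha$.

$\mathcal N_{i,m,\nu}$: If $\varphi_i$ TxtBC$^*$-learns $\mathcal A$ and $\nu$ is over $P$, then there is $\mu\sqsupseteq\nu$ over $P$ with $|H_i(\mu)\setminus P|>m$.

Nodes of length $2k$ work for $\mathcal R_k$. The $\mathcal N$-requirements are effectively assigned to the odd lengths so that each receives infinitely many lengths.

**Strategy for $\mathcal R_k$.** Write $\gamma=\gamma_k$. A node $\sigma$ for this requirement builds a function $g$ from numbers to names. If $\sigma$ has never acted, it is ready, and its action $0$ does nothing. If its latest action was action $n$, at stage $t$, then it is ready at stage $s>t$ if both of the following hold.

(R1) $\alpha^t(j)\subseteq\gamma^s(n)$ for some name $j$ present at stage $t$.

(R2) $\alpha^t(g(x))\subseteq\gamma^s(x)$ for all $x<n$.

In action $n+1$ it lets $g(n)$ be the first name $j$ as in (R1).

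**Strategy for $\mathcal N_{i,m,\nu}$.** A node $\rho$ for this requirement is ready at stage $s$ if it has never acted, it is present at stage $s-1$, and some $\mu\sqsupseteq\nu$ with code at most $s$ satisfies both of the following.

(N1) $\operatorname{content}(\mu)\subseteq\alpha^{s-1}(\rho)\setminus\{\max Q_\rho^{s-1}\}$.

(N2) $H_i^s(\mu)$ contains more than $m$ elements of $Q_\rho^{s-1}\setminus\operatorname{content}(\mu)$.

When $\rho$ acts, it enumerates $\operatorname{content}(\mu)$ into $P$ for the least such $\mu$.

**Verification.** A private number of $\rho$ can enter $P$ only through the action of $\rho$ or through its death. If it never enters $P$, then it belongs to $\alpha(j)$ only for $j=\rho$.

**Claim 1.** *The set $P$ and the sets in (5), for distinct $\rho$, are pairwise incomparable under inclusion. The numbering $\alpha$ is positive.*

**Proof.** Let $\rho$ be as in (5). Then $p_{b(\rho)}\in P\setminus\alpha(\rho)$. Moreover, some private number of $\rho$ never enters $P$. If $\rho$ never acts, any private number will do, and otherwise the one excluded in (N1) will do. This proves incomparability.

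Hence, for distinct names $j,j'$, we have $\alpha(j)=\alpha(j')$ exactly when each of them either is $\star$ or eventually dies. This condition is c.e. □

**Claim 2.** *Let $\sigma$ be a true $\mathcal R$-node whose numbering $\gamma$ is a numbering of $\mathcal A$. Then $\sigma$ acts infinitely often.*

**Proof.** Suppose that the last action of $\sigma$ is action $n$, at stage $t$. We show that (R1) and (R2) hold for all large $s$, which is a contradiction. Note that no extension of $\sigma^\frown\infty$ is visited after stage $t$. In particular, the node born at stage $t$ is not a name.

For (R1), let $\gamma(n)=\alpha(j)$. If $j$ is present at stage $t$, it eventually witnesses (R1). Otherwise $j$ is a node visited after stage $t$. If $b(j)\le t$, Lemma 2.2(b) makes $j$ a proper initial segment of $\sigma^\frown\infty$. But then $j$ chooses a private number at stage $t$, and so is present at that stage. Hence $b(j)>t$ and $P^t\subseteq\alpha(j)$. So $\star$ eventually witnesses (R1).

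For (R2) we may assume that $n\ge1$. Let $t'$ be the stage of action $n-1$. We first prove the following.

$(*)$ *Suppose that $q$ first enters $P$ at a stage $v\ge t'$ and is not a private number of a surviving node. Then every $Y\in\mathcal A$ containing $q$ contains $P^{\max(v,t)}$.*

This is clear for $Y=P$. If $Y=\alpha(\rho)$ is as in (5), then $q\in P^{b(\rho)-1}$, so $b(\rho)>v\ge t'$. Lemma 2.2(d) excludes $b(\rho)<t$, and $b(\rho)\ne t$ because $\rho$ is a name. Thus $b(\rho)-1\ge\max(v,t)$, which proves $(*)$.

Now fix $x<n$, and put $j=g(x)$ and $Y=\gamma(x)$. The name $j$ is present at stage $t'$. Since $\sigma$ was ready at stage $t$, we have $\alpha^{t'}(j)\subseteq Y$. We must show that $\alpha^t(j)\subseteq Y$.

If $j=\star$ or $j$ is dead at stage $t'$, then $p_{t'}\in Y$. By $(*)$, $Y\supseteq P^t=\alpha^t(j)$.

Otherwise $j$ is a node $\rho$ which is not dead at stage $t'$. Let $q=\max Q_\rho^{t'}$, so that $q\in Y$. We check that an action of $\rho$ cannot put $q$ into $P$.

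- Suppose that $\rho$ acts at a stage $v\le t'$. It chooses a fresh private number at that stage, so $q$ is chosen no earlier than stage $v$. Hence $q\notin\alpha^{v-1}(\rho)$.
- Suppose that $\rho$ acts after stage $t'$. Then $\sigma^\frown\infty\sqsubseteq\rho$ by Lemma 2.2(c). So $\rho$ acts at stage $t$, and $Q_\rho^{t-1}=Q_\rho^{t'}$. Thus $q$ is the number excluded in (N1).

If $\rho$ survives, it follows that $q\notin P$, and hence $Y=\alpha(\rho)$. Otherwise $q$ first enters $P$ at the stage $v>t'$ at which $\rho$ dies. By $(*)$,

$$Y\supseteq P^{\max(v,t)}=\alpha^{\max(v,t)}(\rho)\supseteq\alpha^t(\rho).$$

So in all cases (R2) holds for all large $s$. □

**Claim 3.** *Every computable numbering of $\mathcal A$ is equivalent to $\alpha$, and hence positive.*

**Proof.** Let $\gamma$ be such a numbering and let $\sigma$ be a true node working for it. By Claim 2, the function $g$ of $\sigma$ is total and computable. By (R2), $\alpha(g(x))\subseteq\gamma(x)$ for all $x$, and Claim 1 turns this into equality. So $\gamma\le\alpha$.

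The converse is Mal'cev's observation that positive numberings are minimal [10]. Given $j$, enumerate the equality relation of $\alpha$ until an $x$ with $\alpha(g(x))=\alpha(j)$ is found. Then $\gamma(x)=\alpha(j)$. □

**Claim 4.** *Every $\mathcal N$-requirement is met.*

**Proof.** Assume that $\varphi_i$ TxtBC$^*$-learns $\mathcal A$ and that $\nu$ is over $P$. Infinitely many true nodes work for $\mathcal N_{i,m,\nu}$, so we can choose one, say $\rho$, with $\operatorname{content}(\nu)\subseteq P^{b(\rho)-1}$. It survives, and $Q_\rho$ is infinite.

Some text for $\alpha(\rho)$ begins with $\nu$. So there is $\mu\sqsupseteq\nu$ over $\alpha(\rho)$ with $H_i(\mu)=^*\alpha(\rho)$. This $\mu$ satisfies (N1) and (N2) for all large $s$. Hence $\rho$ acts, using some sequence $\mu'\sqsupseteq\nu$, and $\mu'$ is then over $P$. The private numbers given by (N2) for $\mu'$ never enter $P$, because $\rho$ neither acts again nor dies. Thus $|H_i(\mu')\setminus P|>m$. □

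Finally, suppose that $\varphi_i$ TxtEx$^*$-learns $\mathcal A$, or TxtBC-learns it with a fixed finite bound on the number of errors. In either case it TxtBC$^*$-learns $\mathcal A$. In either case Proposition 2.1 gives a sequence $\nu$ over $P$ and a number $m\in\mathbb N$ such that $H_i(\mu)=^mP$ for all $\mu\sqsupseteq\nu$ over $P$. This contradicts $\mathcal N_{i,m,\nu}$, and Theorem 5.1 follows. □

## 6. Conclusion

Theorems 4.1 and 5.1 each answer Open Problem 2 of [1] affirmatively. Together with Theorem 3.1, they settle the corresponding question for all the criteria defined in Section 2.

**Corollary 6.1.** *Among the criteria TxtEx$^m$, TxtBC$^m$, InfEx$^m$ and InfBC$^m$, with $m\in\mathbb N\cup\{*\}$, exactly the following hold for all families with a unique numbering of the given kind.*

| Unique numbering | Criteria that always hold |
|---|---|
| arbitrary | InfBC$^*$ |
| positive | TxtBC$^*$ and all informant criteria |
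| decidable | all |

**Proof.** The listed criteria hold by Theorem 3.1. In the second row, the others fail by Theorem 5.1. In the first row, Theorem 4.1 excludes all text criteria, and it excludes InfBC$^m$ for $m\in\mathbb N$. It also excludes every InfEx$^m$. Indeed, an InfEx$^*$-learner becomes an InfBC-learner if its conjecture on $\chi_X{\restriction}n$ is corrected to agree with $X$ below $n$. □

For arbitrary families with a unique numbering, no oracle suffices for learning from text. In two other cases the oracle $K$ suffices by Theorem 3.1, while a computable oracle does not.

**Open Problem.** Which oracles suffice to InfEx-learn every family with a unique numbering? Which suffice to TxtEx-learn every family with a unique positive numbering?
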